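\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\step}[1]{\smallskip\noindent{\it #1}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ep}{\epsilon}

\begin{document}

\begin{center}
{\Large\bf The Time Needed to Detect Feedback in SDEs\\[3pt] with Delay and Small Fractional Noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract:} We ask whether one path of $dX_t=S(t,X_{t-\tau})dt+\ep\,dW^H_t$, $0\le t\le T$, reveals that the unknown trend $S$ depends on the delayed state at all. Let $S$ have $m\ge2$ bounded derivatives, let $0<H<1$ and let $\ep\to0$. We prove that feedback of a small fixed mean-square strength can be detected consistently if and only if $T\ep^{4/(2m+1-2H)}\to\infty$. For feedback of one sign the exponent is halved. Thus the smaller the noise, the longer one must observe. We also find how the critical time depends on the strength, and we construct estimators of the strength which attain the bounds.

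\head{Keywords and phrases:} Stochastic differential equation with delay; Feedback; Minimax testing; Unknown trend; Small noise; Fractional Brownian motion.

\head{AMS Subject classification (2020):} Primary 62M07, Secondary 60G22, 62G10.

\section{Introduction}

Gushchin and K\"uchler (1999) studied maximum likelihood estimation of the coefficients of a linear stochastic differential equation (SDE) with delay. K\"uchler and Kutoyants (2000) estimated the delay itself, and Rei\ss{} (2005) found minimax rates for the weight function of an affine equation. In these papers the noise level is fixed and the observation time grows. Kutoyants (2019) turned to nonparametric estimation when the noise is small. Prakasa Rao (2021) carried this problem over to the equation
\begin{equation}\label{source}
dX_t=S(t,X_{t-\tau})\,dt+\ep\,dW^H_t,\qquad 0\le t\le T,
\end{equation}
where $W^H$ is a fractional Brownian motion and the delay $\tau$ is known. For a twice differentiable trend he gave the bound $C\ep^{4/(3-H)}$ for the mean squared error of a kernel estimator at the points $(t,x_{t-\tau})$, where $x_t$ solves (\ref{source}) with $\ep=0$.

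The values of $S$ at these points do not tell us whether the system has any feedback. The trend $S_0(t)=S(t,x_{t-\tau})$ ignores the state and produces the same curve $x_t$. The difference is that, under $S$, the noise returns after time $\tau$, multiplied by the gain $\partial S/\partial x$. How long must one observe in order to find this echo?

We answer the question for trends with $m\ge2$ bounded derivatives and for all $0<H<1$. Let $\rho$ be the size of the gain to be detected, and put
\begin{equation}\label{times}
D=2m+1-2H,\qquad \ell=(\rho\ep^2)^{1/D},\qquad
T_1=\frac1{\rho^2\ell},\qquad T_2=\frac1{\rho^{4+1/(m-1)}\ell^2}.
\end{equation}
Theorems 3.1 and 3.2 show that, as $\ep\to0$, a gain whose time average has modulus at least $\rho$ can be detected with vanishing errors if and only if $T/T_1\to\infty$. A gain whose root mean square is at least $\rho$ can be so detected if and only if $T/T_2\to\infty$. When the relevant ratio tends to zero, no test is asymptotically better than guessing. Here $\rho$ may be a small constant or may decrease as a small power of $\ep$. For Brownian noise, $m=2$ and fixed $\rho$, the two critical times are $\ep^{-1/2}$ and $\ep^{-1}$. We assume no stationarity, stability or ergodicity.

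The scale $\ell$ arises as follows. At time scale $\delta$ the echo creates a correlation of order $\rho\delta$ between the normalized fluctuations of the path near $t-\tau$ and near $t$. An unknown smooth function of time can add as much as $\delta^{m+1-H}/\ep$ to each of these fluctuations. The product of the two additions can cancel the correlation unless $\delta$ is below a multiple of $\ell$. The finer scales carry information of order $\ell$ per unit of time.

Kopp et al. (2025) use the trace of the echo in the power spectrum to infer a delay numerically. Boussard et al. (2026) prove that the delayed variables entering the drift can be recovered for autonomous ergodic equations with Brownian noise. Neither work has an unknown function of time in the drift, which is the source of the difficulty here. For time series with an unknown additive trend, Cui et al. (2020) estimate autocovariances and Otto (2020) tests for a unit root. The closest minimax result that we know is that of Wang et al. (2008), on the effect of an unknown mean on variance estimation in regression. We know of no earlier upper or lower bound for our testing problem.

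We borrow three ideas. Bounded priors with Gaussian moments come from Wang et al. (2008). Hiding a covariance behind two correlated nuisance functions is an idea found in Robins et al. (2009). Quadratic statistics and priors with random signs are standard in minimax testing; see Ingster and Suslina (2003).

\section{Preliminaries}

We take the delay as the unit of time and write $W$ for $W^H$. The observed process solves
\begin{equation}\label{model}
dX_t=S(t,X_{t-1})\,dt+\ep\,dW_t,\quad 0\le t\le T,\qquad X_s=x_0,\quad s\le0 .
\end{equation}
Any known $\tau>0$ is reduced to this case by passing to $X_{\tau t}/\tau$, which changes only constants. With $S_x=\partial S/\partial x$, define the gain along the observed path and two measures of its size by
\[
g(t)=S_x(t,X_{t-1}),\qquad
\Gamma_1=\Big|\frac1T\int_0^Tg(t)\,dt\Big|,\qquad
\Gamma_2=\Big(\frac1T\int_0^Tg(t)^2dt\Big)^{1/2}.
\]
Let $\Sigma$ be the class of trends specified in Section 3, and let $\Sigma_0$ consist of its members which do not depend on $x$. For $q=1,2$ the minimax testing error is
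\[
R_q=\inf_\varphi\Big\{\sup_{S\in\Sigma_0}P_S(\varphi=1)+\sup_{S\in\Sigma}P_S(\varphi=0,\ \Gamma_q\ge\rho)\Big\},
\]
where $\varphi$ runs over the tests based on $\{X_t,\,0\le t\le T\}$. A test is thus required to find feedback only if feedback acted on the path that was observed. Clearly $R_1\le R_2\le1$.

We shall use five standard facts. Paths are taken modulo additive constants. We write $\TV(Y,Y')$ for the total variation distance between the laws of two processes on $[0,T]$.

\smallskip\noindent
(F1) There is a two-sided Brownian motion $B$ such that
\[
W_t=c_H\int\big[(t-s)_+^{H-1/2}-(-s)_+^{H-1/2}\big]dB_s
\]
(Mandelbrot and Van Ness (1968)). Let $\cF_t$ be generated by the increments of $B$ up to time $t$. The process $X$ is adapted to $(\cF_t)$.

\smallskip\noindent
(F2) The Cameron--Martin space $\cH$ of the two-sided process $W$ has the norm $\|f\|_\cH^2=c'_H\int|\omega|^{2H-1}|\widehat{f'}(\omega)|^2d\omega$. Fractional integration of the Meyer wavelet gives a real Schwartz function $\phi$, with Fourier transform vanishing near zero, such that
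\[
e_\mu(t)=2^{-jH}\phi(2^jt-k),\qquad \mu=(j,k)\in\mathbb Z^2,
\]
is an orthonormal basis of $\cH$. The coordinates $\zeta_\mu$ of $W$ in this basis are independent $N(0,1)$ variables, and $W=\sum\zeta_\mu(e_\mu-e_\mu(0))$ locally uniformly (cf. Meyer et al. (1999)).

\smallskip\noindent
(F3) Let $f$ be a random element of $\cH$ which is adapted on $[0,T]$ to the filtration of $(W_t)_{t\ge0}$. Then $\TV(W+f,W)\le\frac12(E\|f\|_\cH^2)^{1/2}$. This is Pinsker's inequality combined with the entropy bound for adapted shifts of Brownian motion (Lehec (2013)). It passes to $W$ through the causal Volterra representation (Decreusefond and \"Ust\"unel (1999)).

\smallskip\noindent
(F4) For every $n_0$, Gauss--Hermite quadrature gives a bounded random variable $\gamma$ with the same first $2n_0-1$ moments as $\gamma^*\sim N(0,1)$. Let both be independent of $W$, and let $f\in\cH$. Then the laws of $W+\gamma f$ and $W+\gamma^*f$ on the whole line are at total variation distance at most $C_{n_0}\|f\|_\cH^{2n_0}$. Indeed, only the coordinate along $f$ is affected, and the Taylor expansion of the shifted normal density, with its remainder bounded in $L^1$, gives the claim.

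\smallskip\noindent
(F5) Let $G$ be a centred stationary Gaussian process with spectral density $(1+\omega^2)^{-m-1}$. Its paths are $C^m$, and $\max_{r\le m}\sup_{[0,T]}|G^{(r)}|=O_P(\sqrt{\log T})$ for $T\ge2$. Its Cameron--Martin norm is equivalent to $\|v\|_*=(\sum_{r=0}^{m+1}\int|v^{(r)}|^2)^{1/2}$. Hence $\TV(G+v,G)\le C\|v\|_*$ for non-random $v$.

\section{Main Results}

Fix an integer $m\ge2$ and numbers $0<\alpha<L$. The class $\Sigma$ is defined by the first two of the following conditions.

\smallskip\noindent
$(C_1)$ $\alpha\le S(t,x)\le L$ on $[0,T]\times\mathbb R$.

\noindent
$(C_2)$ The partial derivatives of $S$ of orders $1,\dots,m$ are continuous and bounded in modulus by $L$.

\noindent
$(C_3)$ The numbers $H\in(0,1)$, $\ep$, $m$, $\alpha$ and $L$ are known.

\noindent
$(C_4)$ $\ep\to0$ along a sequence, while $T\ge2$ and $\rho\in[\ep^{c_0},\rho_0]$ may depend on $\ep$.

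\smallskip
Here $c_0,\rho_0\in(0,1)$ are small constants depending only on $m,H,\alpha,L$. The letters $C$ and $c$ denote positive constants which also depend only on these four numbers, and not on $c_0$. We call a quantity {\it negligible} if it is bounded by $C\rho^{-C}\ep^{c}$. Positive powers of a negligible quantity are negligible, and so are its products with powers of $\rho^{-1}$ and $\log(1/\ep)$. Only finitely many such bounds occur below, and we choose $c_0$ so small that all of them are $o(\rho^2)$. Since $D>3$,
\begin{equation}\label{negl}
\ell\quad\mbox{and}\quad \ep^2/\ell^3=\rho^{-1}\ell^{D-3}\quad\mbox{are negligible.}
\end{equation}
Put $b=\rho^{1/(m-1)}$, so that $T_2=1/(\rho^4b\ell^2)$.

We now construct the estimators. Choose a smooth function $\Psi$ supported in $[0,1]$ and a bounded function $K$ supported in $[1,2]$ such that

\smallskip\noindent
(i) $\int v^r\Psi(v)dv=0$ for $0\le r\le m+6$, and $E(\int\Psi\,dW)^2=1$;

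\noindent
(ii) $\int K(v)dv=1$, and $\int v^rK(v)dv=0$ for $1\le r\le m-2$.

\smallskip\noindent
The two bandwidths are $\delta=\kappa\ell$ and $h=\kappa b$, where the constant $\kappa\le1/20$ is fixed in the proof of Theorem 3.1. By (\ref{negl}) we may suppose that $\ep\le\delta$ and $\sqrt\delta\le h$. For a path $Y$ put
\[
Y[\Phi,u]=\delta^{-H}\int\Phi\Big(\frac{s-u}{\delta}\Big)dY_s,
\]
the integral being defined by integration by parts. Let
\[
U(u)=\ep^{-1}X[\Psi,u-1],\qquad V(u)=-\ep^{-1}X[\Psi',u].
\]
For $t\in\cT=[m+3,T-1]$ write $\cK_\pm Z=\int K(v)Z(t\pm hv)dv$, and set $\hat g_\pm(t)=\delta^{-1}\cK_\pm(UV)$. These are two very noisy estimates of $g(t)$, computed on opposite sides of $t$. Define
\[
\hat\Gamma_1=\Big|\frac1T\int_\cT\hat g_+(t)dt\Big|,\qquad
\hat\Gamma_2=\Big(\frac1T\int_\cT\hat g_-(t)\hat g_+(t)dt\Big)_+^{1/2}.
\]

Over a long interval $X$ need not stay near the solution without noise, so we linearize locally. Put $\xi(u)=W[\Psi,u-1]$ and $\eta(u)=-W[\Psi',u]$. These are centred Gaussian variables with constant variances, and $E\xi(u)^2=1$. We write $O_p(a)$, for $p=4$ or $8$, for a random variable with $L^p$ norm at most $Ca$.

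\head{Lemma 3.1:} Let $S\in\Sigma$ and $t\in\cT$. There are $\cF_{t-2}$-measurable functions $\bar g,a_1,a_2$ on $[t-2h,t+2h]$ with the following properties. The function $\bar g$ and its first $m-1$ derivatives are bounded by $C$, and $g(t)=\bar g(t)+O_8(\ep)$. At each point of the interval, $|a_1|+|a_2|\le C(\kappa\rho\delta)^{1/2}$ and
\[
U=\xi+a_1+O_8(\delta),\qquad V=\eta+a_2+\delta\bar g\xi+O_8(\delta^{2-H}).
\]
The constants do not depend on $\kappa$.

\head{Proof:} Switch off the noise at time $s_0=t-m-3$. That is, let $\bar x_s=X_s$ for $s\le s_0$ and $\bar x'_s=S(s,\bar x_{s-1})$ for $s>s_0$. This path is $\cF_{s_0}$-measurable. By induction on $r\le m$, its derivatives of orders $1,\dots,r+1$ exist and are bounded by $C$ for $s>s_0+r$. Hence $\bar g(s)=S_x(s,\bar x_{s-1})$ has the stated smoothness for $s>t-2$. Put $a_1(u)=\ep^{-1}\bar x[\Psi,u-1]$ and $a_2(u)=-\ep^{-1}\bar x[\Psi',u]$. Taylor's formula for $\bar x'$ and the vanishing moments give
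\[
|a_1|+|a_2|\le C\delta^{m+1-H}/\ep=C(\kappa^D\rho\delta)^{1/2}.
\]

Let $Y=(X-\bar x)/\ep$ and $\Omega=1+\sup_{s_0\le s\le t+1}|W_s-W_{s_0}|$. For $s\ge s_0$,
\[
Y_s=W_s-W_{s_0}+\int_{s_0}^s\Delta_v\,dv,\qquad
\Delta_v=\frac{S(v,X_{v-1})-S(v,\bar x_{v-1})}{\ep}.
\]
Since $|\Delta_v|\le L|Y_{v-1}|$, Gronwall's inequality gives $|Y|+|\Delta|\le C\Omega$ up to time $t+1$. The moments of $\Omega$ are finite and do not depend on $t$, so the claim about $g(t)$ follows. Also $\Delta_s=\bar g(s)Y_{s-1}+O(\ep\Omega^2)$. As $\ep\le\delta$, we get, for $t-2<u\le s\le u+\delta\le t+1$,
\begin{equation}\label{lin}
\Delta_s=\bar g(u)Y_{u-1}+\bar g(u)(W_{s-1}-W_{u-1})+O(\delta\Omega^2).
\end{equation}
Insert $dX=d\bar x+\ep\,dW+\ep\Delta\,ds$ in the definitions of $U$ and $V$, and use (\ref{lin}) at $u-1$ and at $u$ respectively. The first term of (\ref{lin}) integrates to zero, and the last contributes $O_8(\delta^{2-H})$. The middle term contributes $O_8(\delta)$ to $U$. Its contribution to $V$ is
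\[
-\bar g(u)\,\delta^{-H}\int\Psi'\Big(\frac{s-u}\delta\Big)W_{s-1}\,ds=\delta\bar g(u)\xi(u).
\]
This proves the lemma. \hfill$\Box$

\head{Theorem 3.1:} Assume $(C_1)$--$(C_4)$, and let $q\in\{1,2\}$. If $T/T_q\to\infty$, then
\[
\sup_{S\in\Sigma}P_S\big(|\hat\Gamma_q-\Gamma_q|>\rho/3\big)\to0 .
\]
In particular, both errors of the test which rejects when $\hat\Gamma_q>\rho/2$ tend to zero, and $R_q\to0$.

\head{Proof:} All the bounds below are uniform in $S\in\Sigma$ and $t\in\cT$. Since eventually $T\ge1/\ell$, the quantity $1/T$ is negligible.

We first cut off the memory of the noise. By (F1), for $\Phi=\Psi$ or $\Psi'$,
\[
W[\Phi,u]=\delta^{-1/2}\int k_\Phi\Big(\frac{s-u}\delta\Big)dB_s,\qquad
k_\Phi(y)=-c_H\int\Phi'(v)(v-y)_+^{H-1/2}dv .
\]
The kernel vanishes for $y>1$, and the vanishing moments give $|k_\Phi(y)|\le C(1+|y|)^{-8}$. Restricting the stochastic integral to $|s-u|\le\sqrt\delta$ therefore changes it by $O_8(\delta^3)$. Let $\xi^0$ and $\eta^0$ be the versions of $\xi$ and $\eta$ so restricted. For a non-random function $Z$, Young's convolution inequality gives
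\begin{equation}\label{young}
{\rm Var}\big(\delta^{-1}\cK_\pm(Z\eta^0)\big)\le\frac C{h\delta}\int_1^2Z(t\pm hv)^2dv,
\end{equation}
and the same holds with $\xi^0$. Define
\begin{align*}
N_\pm&=\delta^{-1}\cK_\pm(U\eta^0),& Q_\pm&=\delta^{-1}\cK_\pm\big(U(V-\eta)\big),\\
N'_\pm&=\delta^{-1}\cK_\pm(a_2\xi^0),& \beta_\pm&=\cK_\pm(\bar g+a_1a_2/\delta)-\bar g(t).
\end{align*}
Then $\hat g_\pm(t)=N_\pm+Q_\pm+O_4(\delta^2)$. By Lemma 3.1 and Taylor's formula, $|\beta_\pm|\le Ch^{m-1}+C\kappa\rho\le C\kappa\rho$. We fix $\kappa$ so that $|\beta_\pm|\le\rho/10$.

On $[t-2h,t+2h]$ the functions $U$ and $V-\eta$ involve $X$ only up to time $t-1+3h$. Hence they are $\cF_{t-3h}$-measurable, and so are $Q_\pm$. Given $\cF_{t-3h}$, the variables $N_-$ and $N_+$ are Wiener integrals over $[t-3h,t]$ and $[t,t+3h]$, so they are independent, centred and Gaussian. In the same way $N'_-$ and $N'_+$ are independent, centred and Gaussian given $\cF_{t-2}$. By (\ref{young}),
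\[
N_\pm=O_4\big((h\delta)^{-1/2}\big),\qquad N'_\pm=O_4(h^{-1/2}).
\]
Multiplying the expansions in Lemma 3.1, we obtain
\begin{equation}\label{Q}
Q_\pm=N'_\pm+\bar g(t)+\beta_\pm+\cK_\pm\big(\bar g(\xi^2-1)\big)+O_4(\delta^{1/2}+\delta^{1-H}).
\end{equation}
The values of $\xi^0$ used here are independent of $\cF_{t-2}$, and two of them are independent when their arguments differ by more than $2\sqrt\delta$. So the fourth term has second moment at most $C\sqrt\delta/h$. It is bounded in $L^8$, and by interpolation its $L^4$ norm is negligible. In particular $Q_\pm=O_4(h^{-1/2})$.

Suppose that $Z_t$ is $\cF_{t+r}$-measurable and $E(Z_t\mid\cF_{t-r})=0$. Values of $Z$ at distance more than $2r$ are then uncorrelated, and
\begin{equation}\label{avg}
E\Big(\frac1T\int_\cT Z_t\,dt\Big)^2\le\frac{4r}T\sup_tEZ_t^2 .
\end{equation}
Take $r=3h$. For $Z_t=N_+$ the bound is $C/(T\delta)\le C\rho^2T_1/T$. For $Z_t=N_-N_++N_-Q_++N_+Q_-$ it is $C/(Th\delta^2)\le C\rho^4T_2/T$. Next take $r=2$, and let $Z_t$ be $N'_+$, $N'_-N'_+$ or $N'_\pm(\bar g(t)+\beta_\mp)$. The bound is then $C/(Th^2)$, which is negligible.

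Combining these bounds with (\ref{Q}) and with $\bar g(t)=g(t)+O_8(\ep)$, we get
\begin{align*}
\frac1T\int_\cT\hat g_+&=\frac1T\int_\cT(g+\beta_+)+o_P(\rho)&&\mbox{if }T/T_1\to\infty,\\
\frac1T\int_\cT\hat g_-\hat g_+&=\frac1T\int_\cT(g+\beta_-)(g+\beta_+)+o_P(\rho^2)&&\mbox{if }T/T_2\to\infty .
\end{align*}
The set $[0,T]\setminus\cT$ contributes at most $C/T$ to the averages of $g$ and $g^2$. The case $q=1$ follows. For $q=2$ we have, with probability tending to one,
\[
|\hat\Gamma_2^2-\Gamma_2^2|\le\rho\Gamma_2/5+\rho^2/50 .
\]
If $\Gamma_2\ge\rho/5$, division by $\hat\Gamma_2+\Gamma_2$ gives $|\hat\Gamma_2-\Gamma_2|\le3\rho/10$. Otherwise $|\hat\Gamma_2-\Gamma_2|\le|\hat\Gamma_2^2-\Gamma_2^2|^{1/2}\le\rho/4$. \hfill$\Box$

\medskip
We turn to the lower bound, for which we let the feedback act only in short windows. Let $A\ge1$ be a constant, to be fixed below, and put $w=Ab$ and $\varrho=50\rho$. We take $\rho_0$ so small that $w\le1/6$ and $\varrho\le1$. For each integer $n$ with $0\le n<\lfloor T/2\rfloor$, place $\lfloor1/(6w)\rfloor$ disjoint intervals $J_i=[t_i-w,t_i+2w)$ in $[2n+\frac14,2n+\frac34]$. We say that these indices $i$ belong to period $n$. The total number $N$ of intervals satisfies
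\begin{equation}\label{count}
T/48\le Nw\le T .
\end{equation}
The windows are $I_i=[t_i+1,t_i+1+w]$. Every window is at distance at least $1/2$ from every interval $J_{i'}$.

Let $\chi\ge0$ be smooth and supported in $[0,1]$, with $\int\chi=1$, and put $\chi_i(t)=\chi((t-1-t_i)/w)$. For a path $Y$ define its centred echo in the $i$-th window by
\[
(\cE_iY)(t)=\int_0^t\chi_i(s)(Y_{s-1}-\bar Y_i)\,ds,\qquad
\bar Y_i=\frac1w\int\chi_i(s)Y_{s-1}\,ds .
\]
The function $\cE_iY$ is supported in $I_i$, and it vanishes if $Y$ is constant on $J_i$.

Choose integers $j_0$ and $j_1$ with
\[
\ell^{1/(2m+3)}\le2^{-j_0}<2\ell^{1/(2m+3)},\qquad A\ell\le2^{-j_1}<2A\ell .
\]
For small $\ep$ we have $0<j_0<j_1$ and $2^{-j_0}\le w$. Let
\[
\Lambda_i=\{(j,k):\ j\ge j_0,\ k2^{-j}\in J_i\},\qquad \Lambda=\bigcup_i\Lambda_i .
\]
A superscript $-$ restricts these sets to $j\le j_1$, and a superscript $+$ restricts them to $j>j_1$. The set $\Lambda_i$ has at most $4w2^j$ elements of level $j$. Let $\Pi$ be the orthogonal projection of $\cH$ onto the closed span of $\{e_\mu:\mu\in\Lambda\}$. For $\mu\in\Lambda_i$ put $f_\mu=\cE_ie_\mu$ and $\tilde f_\mu=f_\mu-\Pi f_\mu$. Finally let
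\[
\cR_i=\cE_iW-\sum_{\mu\in\Lambda_i}\zeta_\mu f_\mu .
\]

\head{Lemma 3.2:} The following bounds hold for $\mu=(j,k)\in\Lambda$. The constant in (i) does not depend on $A$.
\begin{description}
\item (i) $|f_\mu^{(r)}(t)|\le C2^{-j(H+1-r)}(1+|2^j(t-1)-k|)^{-2}$ for $0\le r\le m+1$.
\item (ii) For fixed $j$ and real $c_k$, $\|\sum_{k:(j,k)\in\Lambda}c_k\tilde f_{jk}\|_\cH\le C2^{-j}(\sum c_k^2)^{1/2}$.
\item (iii) $\|(\Pi f_\mu)'\|_*\le C2^{-2j}$.
\item (iv) $E\|\cR_i'\|_*^2\le C\rho^{-C}/\ell$.
\end{description}

\head{Proof:} (i) Let $\mu\in\Lambda_i$. Then $f'_\mu(t)=\chi_i(t)(e_\mu(t-1)-\bar e)$, where $\bar e=w^{-1}\int\chi_i(s)e_\mu(s-1)ds$. The moments of $\phi$ vanish, so a Taylor expansion of $\chi_i$ gives $|\bar e|\le C2^{-jH}(2^jw)^{-3}$. On $I_i$ we have $1+|2^j(t-1)-k|\le3\cdot2^jw$. Since $w^{-1}\le2^j$, Leibniz's rule gives the bound for $r\ge1$, with exponent $-3$ in place of $-2$. As $f_\mu$ has compact support, the case $r=0$ follows by integrating $f'_\mu$ from $-\infty$ if $2^j(t-1)\le k$, and from $+\infty$ otherwise.

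(ii) Let $f=\sum c_kf_{jk}$ and $|c|=(\sum c_k^2)^{1/2}$. By (i) and the Cauchy--Schwarz inequality, $\|f^{(r)}\|_{L^2}\le C2^{-j(H+3/2-r)}|c|$ for $r=0,2$. With $s=H+1/2$, H\"older's inequality for the Fourier transform gives
\[
\|f\|_\cH\le C\|f\|_{L^2}^{1-s/2}\|f''\|_{L^2}^{s/2}\le C2^{-j}|c| .
\]
The operator $1-\Pi$ does not increase the norm.

(iii) For $\nu=(j',k')$ we have $\langle f_\mu,e_\nu\rangle_\cH=2^{j'(H+1)}\int f_\mu(t)\phi^*(2^{j'}t-k')dt$, where $\phi^*$ is a Schwartz function with Fourier transform proportional to $|\omega|^{2H+1}\hat\phi(\omega)$. If $\nu\in\Lambda$ and $t\in I_i$, then $|2^{j'}t-k'|\ge2^{j'-1}$. Hence
\[
\sum_{k':(j',k')\in\Lambda}|\langle f_\mu,e_{j'k'}\rangle_\cH|\le C2^{-j'(m+3)}\|f_\mu\|_{L^1}\le C2^{-j'(m+3)}2^{-2j}.
\]
Multiply by $\|e'_\nu\|_*\le C2^{j'(m+2)}$ and sum over $j'\ge j_0$.

(iv) By (F2), $\cR_i=\sum_{\mu\notin\Lambda_i}\zeta_\mu\cE_ie_\mu$. Therefore
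\[
E\|\cR_i'\|_*^2\le Cw^{-2m-2}\sum_{\mu\notin\Lambda_i}\ \max_{1\le r\le m+1}\ \sup_{[t_i,t_i+w]}|e_\mu^{(r)}|^2 .
\]
A level $j<0$ contributes at most $C2^{2j(1-H)}$ to the sum. A level $0\le j<j_0$ contributes at most $C2^{j(2m+3)}$. If $j\ge j_0$, the points $k2^{-j}$ which occur are at distance at least $w$ from $[t_i,t_i+w]$, and the contribution is at most $C2^{2j(m+1)}(2^jw)^{-2m-3}$. Now sum over $j$, and use $2^{j_0(2m+3)}\le1/\ell$ and $w\ge\rho$. \hfill$\Box$

\head{Theorem 3.2:} Assume $(C_1)$--$(C_4)$, and let $q\in\{1,2\}$. If $T/T_q$ is bounded, then $\liminf R_q>0$. If $T/T_q\to0$, then $R_q\to1$. Together with Theorem 3.1, this gives
\[
R_q\to0\quad\mbox{if and only if}\quad T/T_q\to\infty .
\]

\head{Proof:} Suppose that $T/T_q$ is bounded. Multiplicative constants may depend on this bound. Since $T_1\le T_2$, it follows from (\ref{negl}) that
\begin{equation}\label{negl2}
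T\ell^3\quad\mbox{and}\quad T\ep^2/\ell\quad\mbox{are negligible.}
\end{equation}
For $q=2$ we may suppose that $T\to\infty$. Indeed, along a subsequence with bounded $T$ we have $T/T_1\to0$, and we can use $R_2\ge R_1$.

We construct two priors on $S$, independent of $W$, and compare the resulting laws of
\[
Y_t=\ep^{-1}(X_t-x_0-\alpha_0t),\qquad \alpha_0=(\alpha+L)/2 .
\]
We write $Y\approx Y'$ if $\TV(Y,Y')\to0$.

\step{Step 1: The prior with feedback.} Let $\gamma_\mu$, $\mu\in\Lambda^-$, be copies of the bounded variable in (F4), with $n_0=4(2m+3)$. Let $G$ be as in (F5), and let $\theta_1,\dots,\theta_N$ be uniform on $[0,2\pi)$. All of these are independent. For $\mu=(j,k)$ put $\lambda_\mu=(\rho2^{-j})^{1/2}$, and define
\begin{align*}
F(t)&=\frac1{\ep\log(1/\ep)}\int_0^tG(s)ds,&
Z&=F+\sum_{\mu\in\Lambda^-}\lambda_\mu\gamma_\mu\big(e_\mu-e_\mu(0)\big),\\
y(t)&=x_0+\alpha_0t+\ep Z(t),&
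v_i&=\sum_{\mu\in\Lambda_i^-}\lambda_\mu^{-1}\gamma_\mu f'_\mu .
\end{align*}
The random trend is
\begin{equation}\label{prior}
S(t,x)=y'(t)+\varrho\sum_{i=1}^N\big[w\chi_i(t)p_i(z)-\ep v_i(t)p_i'(z)\big],\qquad z=\frac{x-y(t-1)}w .
\end{equation}
For $q=2$ we take $p_i(z)=\sin(\theta_i+z)$. For $q=1$ every $p_i$ is the same smooth compactly supported function, equal to $-z$ on $[-1,1]$.

Recall that $\ep\sqrt\rho=\ell^{D/2}$. By (F5) and Lemma 3.2(i), for $0\le r\le m$ and uniformly on $[0,T]$,
\begin{equation}\label{size}
\ep|Z^{(r+1)}|+\varrho\ep w^{r-m}\sum_i|v_i^{(r)}|\le o_P(1)+C\ep\sqrt\rho\sum_{j=j_0}^{j_1}2^{jD/2}\le o_P(1)+\frac CA .
\end{equation}
When the derivatives of $y$ are bounded by a constant, the partial derivatives of order $r\le m$ of $\chi_i(t)$, $p_i(z)$ and $p_i'(z)$ are bounded by $Cw^{-r}$. Moreover $\varrho w^{1-m}\le50/A$, and the windows are disjoint. So $S-\alpha_0$ and its partial derivatives up to order $m$ are bounded by $C/A+o_P(1)$, with $C$ independent of $A$. For a large enough constant $A$, it follows that $S\in\Sigma$ with probability tending to one.

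The term $F$ serves to mask smooth remainders. If $(Y',f)$ is independent of $G$, then conditioning on $(Y',f)$ and using (F5) shows that
\begin{equation}\label{mask}
F+Y'+f\approx F+Y'\qquad\mbox{whenever $\ep^2E\|f'\|_*^2$ is negligible.}
\end{equation}

\step{Step 2: Linearization.} We show that $P(\Gamma_q\ge\rho)\to1$ under (\ref{prior}), and that
\begin{equation}\label{Y1}
Y\approx Y_1=Z+\Theta+W+\sum_ig_i\cE_iW-\sum_{\mu\in\Lambda^-}g_\mu\lambda_\mu^{-1}\gamma_\mu f_\mu .
\end{equation}
Here $g_\mu=g_i$ for $\mu\in\Lambda_i$. For $q=1$ we have $g_i=-\varrho$ and $\Theta=0$. For $q=2$,
\[
g_i=\varrho\cos\vartheta_i,\qquad \Theta(t)=\frac{\varrho w}\ep\sum_i\sin\vartheta_i\int_0^t\chi_i(s)ds,
\]
where the $\vartheta_i$ are independent uniform angles, independent of $(W,G,\gamma)$.

Write $X-y=\ep(W+c)$, so that $Y=Z+W+c$. The derivative of $c$ vanishes outside the windows. So $c$ has a constant value $c_n$ on $[2n+\frac14,2n+\frac34]$. If $i$ belongs to period $n$ and $t\in I_i$, then $z=\ep(c_n+W_{t-1})/w$ along the path.

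Let $q=1$, and put $W^*=\sup_{[0,T]}|W|$. Now $\ep T/w$ is negligible, so the event $\{\ep W^*\le w/2\}$ has probability tending to one. On this event $|c_n|\le W^*$ for every $n$, by induction. Indeed, $c$ vanishes up to time $1$. If $|c_n|\le W^*$, then $|z|\le1$ in the windows of period $n$, and there
\[
c'=-\varrho\big[(\cE_iW)'-v_i\big]-\varrho(c_n+\bar W_i)\chi_i .
\]
The bracket has integral zero. Hence $c_{n+1}=c_n-\varrho w\sum(c_n+\bar W_i)$, the sum being over period $n$, and this is a convex combination of $c_n$ and the numbers $-\bar W_i$.

On the same event $g=-\varrho\sum\chi_i$, so that $\Gamma_1=\varrho Nw/T\ge\rho$ by (\ref{count}). Also $Y=Y_1+f$, where $f'=-\varrho\sum_i(c_n+\bar W_i)\chi_i$ is a function of $W$ alone. Put $f=0$ off the event. Then $\ep^2E\|f'\|_*^2\le C\rho^{-C}\ep^2T^{1+2H}\le C\rho^{-C}\ep^2/\ell^3$, and (\ref{Y1}) follows from (\ref{mask}).

Let $q=2$, and define $\vartheta_i=\theta_i+\ep(c_n+\bar W_i)/w$ modulo $2\pi$. Given $(W,G,\gamma)$, the number $c_n$ depends only on the angles $\theta_{i'}$ of earlier periods. So the $\vartheta_i$ are independent, uniform and independent of $(W,G,\gamma)$. Put $u_i(t)=\ep(W_{t-1}-\bar W_i)/w$. On $I_i$ we have $c'=\Theta'+g_i[(\cE_iW)'-v_i]+\Delta_i$, where
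\begin{align*}
\Delta_i={}&\varrho\ep^{-1}w\chi_i\big[\sin(\vartheta_i+u_i)-\sin\vartheta_i-u_i\cos\vartheta_i\big]\\
&-\varrho v_i\big[\cos(\vartheta_i+u_i)-\cos\vartheta_i\big].
\end{align*}
Let $|\cdot|_\circ$ be the H\"older norm of exponent $H/2$ on $I_i$, including the supremum norm. Then $|u_i|_\circ=O_4(\ep/w)$, and Lemma 3.2(i) gives $|v_i|_\circ\le C\rho^{-1/2}\sum_{j\le j_1}2^{j/2}\le C(\rho\ell)^{-1/2}$. The two brackets have norms at most $C|u_i|_\circ^2$ and $C|u_i|_\circ$. Thus $E|\Delta_i|_\circ^2\le C\rho^{-C}\ep^2/\ell$.

The continuous function $\Delta_i$ is supported in $I_i$, and $H/2>H-1/2$. By the formula for the norm in (F2), its primitive has $\cH$-norm at most $C|\Delta_i|_\circ$. Adding $\pi$ to $\vartheta_i$ changes the sign of $\Delta_i$ and leaves the other $\Delta_{i'}$ unchanged. So the cross terms vanish in expectation, and $f=\sum_i\int_0^\cdot\Delta_i$ satisfies
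\[
E\|f\|_\cH^2\le C\rho^{-C}T\ep^2/\ell\to0 .
\]
Let $\cE=\sum g_i\cE_i$. Since $f$ is constant on every $J_i$, we have $\cE f=0$. Hence $Y=Y_1+f$ is obtained from $Y_1$ by replacing $W$ with $W+f$. Given $(G,\gamma,\vartheta)$, the shift $f$ is adapted to $W$, so (F3) proves (\ref{Y1}).

Finally, $|g-g_i\chi_i|\le C(|u_i|+\ep|v_i|/w)$ on $I_i$, and the right side has negligible $L^2$ norm. Since $N\to\infty$ and $\int\chi^2\ge1$, the law of large numbers and (\ref{count}) give $\Gamma_2^2\ge\varrho^2/96-o_P(\rho^2)$. So $P(\Gamma_2\ge\rho)\to1$.

\step{Step 3: Reduction to Gaussian coordinates.} Put
\[
Y_2=Z+\Theta+W+\sum_{\mu\in\Lambda}g_\mu\zeta_\mu\tilde f_\mu-\sum_{\mu\in\Lambda^-}g_\mu\lambda_\mu^{-1}\gamma_\mu\tilde f_\mu .
\]
The infinite series converges in $\cH$ by Lemma 3.2(ii). The difference $Y_1-Y_2$ consists of $\sum g_i\cR_i$, whose terms have disjoint supports, and of the two sums above with $\Pi f_\mu$ in place of $\tilde f_\mu$. By Lemma 3.2(iii) and (iv),
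\[
E\|(Y_1-Y_2)'\|_*^2\le C\rho^{-C}N/\ell+C\sum_{\mu\in\Lambda}(1+\lambda_\mu^{-2})2^{-4j}\le C\rho^{-C}T/\ell .
\]
So $Y_1\approx Y_2$ by (\ref{negl2}) and (\ref{mask}).

Condition on $G$ and the angles. Let $M$ be the linear map $MW=\sum_{\mu\in\Lambda}g_\mu\zeta_\mu\tilde f_\mu$. For $\mu\in\Lambda$ we have $Me_\mu=g_\mu\tilde f_\mu$ and $M\tilde f_\mu=0$. Therefore
\[
Y_2=F+\Theta+(1+M)\Big(W+\sum_{\mu\in\Lambda^-}\gamma_\mu d_\mu\Big),\qquad
d_\mu=\lambda_\mu e_\mu-g_\mu(\lambda_\mu+\lambda_\mu^{-1})\tilde f_\mu .
\]
By Lemma 3.2(ii), $\|d_\mu\|_\cH\le C\lambda_\mu\le C2^{-j_0/2}$. The set $\Lambda^-$ has at most $CT/\ell$ elements. Replace the $\gamma_\mu$ by independent standard normal variables $\gamma^*_\mu$, one at a time. By (F4), the total cost in total variation is at most
\[
C(T/\ell)\,2^{-j_0n_0}\le CT\ell^3\to0 .
\]
Call the resulting process $Y_3$. We have shown that $Y\approx Y_3$.

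\step{Step 4: Cancellation of the coarse echo.} For $\mu\in\Lambda^-$, the variables $\zeta_\mu$ and $\gamma^*_\mu$ enter $Y_3$ only through
\[
(\zeta_\mu+\lambda_\mu\gamma^*_\mu)\,e_\mu+g_\mu(\zeta_\mu-\lambda_\mu^{-1}\gamma^*_\mu)\,\tilde f_\mu .
\]
The two Gaussian variables in parentheses have covariance $1-1=0$, so they are independent. Put $\sigma_\mu=|g_\mu|(1+\lambda_\mu^{-2})^{1/2}$. Without changing the law of $Y_3$, we may replace the coefficient of $\tilde f_\mu$ by $\sigma_\mu\gamma^{**}_\mu$, where the $\gamma_\mu^{**}$ are new independent standard normal variables. Under the prior (\ref{prior}) we thus have
\begin{equation}\label{alt}
Y\approx\Xi+W+\sum_{\mu\in\Lambda^+}g_\mu\zeta_\mu\tilde f_\mu,\qquad
\Xi=F+\Theta+\sum_{\mu\in\Lambda^-}(\lambda_\mu\gamma^*_\mu e_\mu+\sigma_\mu\gamma^{**}_\mu\tilde f_\mu).
\end{equation}

The prior without feedback is
\[
S(t)=y'(t)+\ep\Theta'(t)+\ep\sum_{\mu\in\Lambda^-}\sigma_\mu\tilde\gamma_\mu f'_\mu(t).
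\]
Here the $\tilde\gamma_\mu$ are new independent copies of the bounded variable. For $q=2$, the terms $\Theta$ and $\sigma_\mu$ are formed from independent uniform angles $\vartheta_i$, drawn independently of everything else. Since $\sigma_\mu\le2\varrho/\lambda_\mu$, the bounds of Step 1 apply again. We fix $A$ large enough for both priors, so that this trend lies in $\Sigma_0$ with probability tending to one.

Under this prior $Y=Z+\Theta+W+\sum\sigma_\mu\tilde\gamma_\mu f_\mu$. As in Step 3, Lemma 3.2(iii) and (\ref{mask}) let us replace $f_\mu$ by $\tilde f_\mu$. Since $\|\lambda_\mu e_\mu\|_\cH+\|\sigma_\mu\tilde f_\mu\|_\cH\le C\lambda_\mu$, fact (F4) then lets us replace $\gamma_\mu,\tilde\gamma_\mu$ by $\gamma_\mu^*,\gamma_\mu^{**}$. Hence, without feedback,
\begin{equation}\label{null}
Y\approx\Xi+W .
\end{equation}

\step{Step 5: The fine echo.} For $q=2$, condition on the values $\sin\vartheta_i$. These determine $\Theta$ and the $|g_i|$, while the signs of the $g_i$ remain independent and fair. For $q=1$ the vector ${\bf g}=(g_i)$ is not random. In both cases $\Xi$ is now independent of $(W,{\bf g})$. So the distance between the right sides of (\ref{alt}) and (\ref{null}) is at most that between $W+M_{\bf g}W$ and $W$, where
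\[
M_{\bf g}W=\sum_{\mu\in\Lambda^+}g_\mu\zeta_\mu\tilde f_\mu .
\]
Summing Lemma 3.2(ii) over $j>j_1$ gives
\[
\|M_{\bf g}\|_{\rm op}\le C\rho\ell,\qquad s_i:=\sum_{\mu\in\Lambda_i^+}\|\tilde f_\mu\|_\cH^2\le Cw\ell .
\]
The shift $M_{\bf g}W$ depends only on coordinates in $\Lambda$ and moves only coordinates outside $\Lambda$. We may therefore apply the Cameron--Martin formula conditionally on the former. Let $\cL$ be the density of the law of $W+M_{\bf g}W$, averaged over ${\bf g}$, with respect to the law of $W$. With ${\bf g}'$ an independent copy of ${\bf g}$, we obtain
\[
E\cL^2=E\exp\langle M_{\bf g}W,M_{{\bf g}'}W\rangle_\cH .
\]
The operator $M_{\bf g}^*M_{{\bf g}'}$ has trace $\sum_ig_ig'_is_i$. Its norm is eventually at most $1/4$, and its squared Hilbert--Schmidt norm is at most $C\ell^2\sum s_i\le CT\ell^3$. Diagonalize its symmetric part, and use $-\frac12\log(1-2x)\le x+2x^2$ for $|x|\le1/4$. This gives
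\[
E\cL^2\le e^{CT\ell^3}\,E\exp\Big(\sum_ig_ig_i's_i\Big).
\]
For $q=1$ the last expectation is at most $\exp(CN\rho^2w\ell)$. For $q=2$ it equals $\prod_i\cosh(g_i^2s_i)$, which is at most $\exp(CN\rho^4w^2\ell^2)$. By (\ref{count}) and (\ref{negl2}), in both cases and uniformly in the conditioning,
\begin{equation}\label{second}
E\cL^2\le(1+o(1))\exp(CT/T_q).
\end{equation}

The total variation distance between two laws with likelihood ratio $\cL$ is at most $\frac12(E\cL^2-1)^{1/2}$, and also at most $1-1/(2E\cL^2)$ (Tsybakov (2009), Section 2.4). Let $P_1$ and $P_0$ be the laws of the observation under the priors with and without feedback. By (\ref{alt})--(\ref{second}), their distance stays away from one, and it tends to zero if $T/T_q\to0$. Under the first prior, $S\in\Sigma$ and $\Gamma_q\ge\rho$ with probability tending to one. Under the second, $S\in\Sigma_0$ with probability tending to one. Hence
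\[
R_q\ge\inf_\varphi\{P_0(\varphi=1)+P_1(\varphi=0)\}-o(1)=1-\TV(P_0,P_1)-o(1),
\]
and both assertions follow. If $T/T_q$ does not tend to infinity, apply the first of them along a subsequence on which $T/T_q$ is bounded. \hfill$\Box$

\section{Comments}

\head{Remarks 4.1:} Let $\rho\le\rho_0$ be fixed. Then $T_q$ is of order $\ep^{-2q/D}$. For twice differentiable trends, the main case in Prakasa Rao (2021), the critical times are
\[
T_1\asymp\ep^{-2/(5-2H)},\qquad T_2\asymp\ep^{-4/(5-2H)} .
\]
On a fixed interval $R_q\to1$. So the limit $\ep\to0$, which makes the estimation of the trend along the curve exact, makes the minimax detection of feedback impossible. The scale $\ell\asymp\ep^{1/(m+1/2-H)}$ used by our tests is strictly finer than the bandwidth $\ep^{1/(m+1-H)}$ used there for the trend.

\head{Remarks 4.2:} Suppose that the feedback is known to be negative, so that the event $\{\Gamma_2\ge\rho\}$ in the definition of $R_2$ is replaced by $\{\Gamma_2\ge\rho,\ g\le0\}$. For fixed $\rho\le\rho_0$ the critical time is then $\ep^{-2/D}$. Indeed, $\Gamma_1\ge\rho^2/L$ on this event, so Theorem 3.1 applies with $q=1$. Conversely, the prior used for $q=1$ has $g\le0$ and $\Gamma_2\ge\Gamma_1\ge\rho$ with probability tending to one. Allowing the gain to change sign therefore squares the time needed.

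\head{Remarks 4.3:} An estimator of $\Gamma_q$ with error below $\rho/2$ yields a test. So Theorem 3.2 shows that the estimators $\hat\Gamma_q$ need the least possible order of observation time. Solving $T=T_q$ for $\rho$ gives the minimax rates, for testing and for estimation,
\[
\rho_1=\big(T\ep^{2/D}\big)^{-1/(2+1/D)},\qquad
\rho_2=\big(T\ep^{4/D}\big)^{-1/(4+1/(m-1)+2/D)},
\]
whenever these tend to zero and exceed $\ep^{c_0/2}$. For $m=2$ and $H=1/2$ they are $(T\sqrt\ep)^{-4/9}$ and $(T\ep)^{-2/11}$.

\head{Remarks 4.4:} We have not tried to optimize $c_0$, and we make no claim for $\rho<\ep^{c_0}$. In that range the nonlinear terms, which were negligible above, may affect the answer. The exact limit of $R_q$ when $T/T_q$ tends to a positive constant also remains open.

\head{References}
\begin{description}

\item Boussard, J., Debouchage, A. and Saulus, T. (2026) Identifiability guarantees for drivers and dynamics of delayed physical systems, arXiv:2609.37944.

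\item Cui, Y., Levine, M. and Zhou, Z. (2020) Estimation and inference of time-varying auto-covariance under complex trend: a difference-based approach, arXiv:2003.05006.

\item Decreusefond, L. and \"Ust\"unel, A.S. (1999) Stochastic analysis of the fractional Brownian motion, {\it Potential Anal.}, {\bf 10}, 177--214.

\item Gushchin, A.A. and K\"uchler, U. (1999) Asymptotic inference for a linear stochastic differential equation with time delay, {\it Bernoulli}, {\bf 5}, 1059--1098.

\item Ingster, Yu.I. and Suslina, I.A. (2003) {\it Nonparametric Goodness-of-Fit Testing under Gaussian Models}, Springer, New York.

\item Kopp, R.A., Klapp, S.H.L. and Gupta, D. (2025) Inference of time delay in stochastic systems, arXiv:2507.10429.

\item K\"uchler, U. and Kutoyants, Yu.A. (2000) Delay estimation for some stationary diffusion-type processes, {\it Scand. J. Statist.}, {\bf 27}, 405--414.

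\item Kutoyants, Yu.A. (2019) On nonparametric estimation for SDE with delay, {\it Publ. Inst. Statist. Univ. Paris}, {\bf 63}, No. 2--3, 11--20.

\item Lehec, J. (2013) Representation formula for the entropy and functional inequalities, {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, {\bf 49}, 885--899.

\item Mandelbrot, B.B. and Van Ness, J.W. (1968) Fractional Brownian motions, fractional noises and applications, {\it SIAM Rev.}, {\bf 10}, 422--437.

\item Meyer, Y., Sellan, F. and Taqqu, M.S. (1999) Wavelets, generalized white noise and fractional integration: the synthesis of fractional Brownian motion, {\it J. Fourier Anal. Appl.}, {\bf 5}, 465--494.

\item Otto, S. (2020) Unit root testing with slowly varying trends, arXiv:2003.04066.

\item Prakasa Rao, B.L.S. (2021) Nonparametric estimation of trend for SDEs with delay driven by fractional Brownian motion with small noise, arXiv:2104.03552.

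\item Rei\ss, M. (2005) Adaptive estimation for affine stochastic delay differential equations, {\it Bernoulli}, {\bf 11}, 67--102.

\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009) Semiparametric minimax rates, {\it Electron. J. Statist.}, {\bf 3}, 1305--1321.

\item Tsybakov, A.B. (2009) {\it Introduction to Nonparametric Estimation}, Springer, New York.

\item Wang, L., Brown, L.D., Cai, T.T. and Levine, M. (2008) Effect of mean on variance function estimation in nonparametric regression, {\it Ann. Statist.}, {\bf 36}, 646--664.

\end{description}
\end{document}
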